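# Sharp Local Solutions on Typical Nearly Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Al-Khayyal showed that a point of a nearly convex feasible set is an isolated local solution if the negative gradient lies in the interior of the normal cone. We ask when this condition is also necessary. Take a compact nearly convex subset of $\mathbb R^n$, $n\ge2$, whose tangent cones have interior points. On a typical nearly convex deformation of this set (Baire category, Lipschitz norm), the condition holds at every local solution with nonzero gradient, simultaneously for all $C^2$ objectives. The convex hull of the deformed set is a polytope. A deformation of size $\epsilon$ can achieve $O(\epsilon^{1-n}\log^{5n}(1/\epsilon))$ vertices, which for a ball is optimal up to the logarithmic factor. The count rests on a new form of Ekeland's principle, in which one perturbation serves many functions.

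**Key Words.** Sharp minima, nearly convex sets, generic properties, variational principles, finite termination.

## 1. Introduction

This note concerns the problem

$$\min f(x),\qquad \text{s.t. } x\in S, \tag{1}$$

where $f$ is continuously differentiable and $S$ is a closed subset of $\mathbb R^n$, $n\ge2$. Let $T_S(x)$ be the contingent cone to $S$ at $x$, and $N_S(x)$ its polar. The condition

$$-\nabla f(x_0)\in\operatorname{int}N_S(x_0) \tag{2}$$

says that $x_0$ is a sharp local minimum. Shapiro and Al-Khayyal (Ref. 1) proved that (2) makes $x_0$ an isolated stationary point when $S$ is nearly convex. They connected this with the finite termination of algorithms studied in Ref. 2. They also pointed out that (2) is a strong requirement, since it can hold only at a corner of $S$.

Are there nearly convex sets on which (2) is nevertheless *necessary*, whatever the smooth objective? For a first example, take a regular polygon and replace each side by a circular arc bent slightly inward. Every local solution for a nonzero linear objective is now a corner satisfying (2), even when two corners tie. However, a sufficiently convex quadratic can still be minimized in the middle of an arc. To exclude all such objectives, corners are needed at every scale. In higher dimensions they must also be placed along the edges that the set already has, and these can accumulate in complicated ways.

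We show that this can be done for every compact nearly convex set whose tangent cones have interior points. In fact, it happens for most nearly convex Lipschitz deformations of the set (Theorem 2.1). On the deformed set, (2) characterizes local optimality at points with $\nabla f(x_0)\ne0$, for all $C^2$ objectives at once. If $\nabla f$ is Lipschitz and does not vanish on that set, gradient projection with a short fixed step stops at a sharp local minimum from every starting point (Corollary 2.1). Section 3 estimates how many corners are needed to solve all linear problems.

The closest earlier result known to us is due to Benoist (Ref. 3); see also Ref. 4. He constructed Lipschitz functions of one variable whose proximal subdifferential is $(-1,1)$ on a countable dense set and empty elsewhere. Theorem 2.1 shows that behavior of this kind occurs in every dimension, is compatible with near convexity, and is generic. The familiar genericity theorems treat one problem at a time. For example, Ref. 5 gives sharp solutions of generic solvable linear semi-infinite programs, and Ref. 6 gives a relative interior condition for almost every linear perturbation of a convex function. Our conclusion also contrasts with Klee's theorem (Ref. 7) that a typical convex body, in the Hausdorff metric, is smooth and strictly convex.

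The proofs use two simultaneous forms of Ekeland's principle (Ref. 8), namely Lemma 2.3 and Theorem 3.1. In parametric principles such as that of Ref. 9, the perturbation varies with the function. Here a single perturbation must serve the whole family, since it determines the feasible set.

We write $B$ for the closed Euclidean unit ball, $I$ for the identity, $\operatorname{Lip}$ for the Lipschitz constant, and $\#$ for cardinality. We shall use the fact (Ref. 1, Section 2) that $\nu\in\operatorname{int}N_S(x)$ if and only if, for some $\alpha>0$,

$$\langle\nu,y-x\rangle\le-\alpha\|y-x\|,\qquad\text{for all } y\in S \text{ near } x. \tag{3}$$

## 2. Nearly Convex Bodies and First-Order Necessary Conditions

Following Ref. 1, a set $S$ is called nearly convex at $\bar x\in S$ if

$$\operatorname{dist}(y-x,T_S(x))=o(\|y-x\|),\qquad\text{as } x,y\to\bar x \text{ in } S. \tag{4}$$

Closed sets with this property at every point are also known as subsmooth (Ref. 10).

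**Definition 2.1.** A *nearly convex body* is a nonempty compact set $S\subset\mathbb R^n$ that is nearly convex at each of its points and has $\operatorname{int}T_S(x)\neq\emptyset$ for all $x\in S$.

**Remark 2.1.** Convex bodies are examples. By Theorem 2.2 of Ref. 1, so are nonempty compact sets defined by finitely many $C^1$ inequalities that satisfy the Mangasarian–Fromovitz condition at every feasible point.

For a bounded Lipschitz map $e:\mathbb R^n\to\mathbb R^n$, put $\|e\|_L=\sup\|e\|+\operatorname{Lip}e$. A *deformation* is a bijection $H$ of $\mathbb R^n$ such that $H$ and $H^{-1}$ are Lipschitz and $H-I$ is bounded. The distance between two deformations is $\|H-H'\|_L$. By the contraction principle, the deformations form an open subset of the complete metric space of all maps $I+e$. Let $\mathcal H(S_0)$ be the set of deformations $H$ for which $H(S_0)$ is a nearly convex body.

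Fix a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Let $C^{1,\omega}$ be the class of functions on $\mathbb R^n$ whose gradient has, locally, a multiple of $\omega$ as a modulus of continuity. This class contains $C^2$.

**Theorem 2.1.** Let $S_0$ be a nearly convex body. There is a dense $G_\delta$ subset $\mathcal G$ of the Baire space $\mathcal H(S_0)$ such that, for every $H\in\mathcal G$, the set $S=H(S_0)$ has the following properties.

(a) Let $f\in C^{1,\omega}$, $x_0\in S$, and $\nabla f(x_0)\ne0$. Then $x_0$ is a local solution of (1) if and only if (2) holds. In that case $x_0$ is an isolated stationary point, and it belongs to a countable set that does not depend on $f$.

(b) The convex hull of $S$ is a polytope.

(c) For every $\delta>0$, the points at distance at least $\delta$ from $S$ have, altogether, only finitely many nearest points in $S$.

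The proof requires four lemmas. We first record a simple fact. Suppose that $G$ is a deformation with $\operatorname{Lip}(G-I)\le\epsilon$, and let $u\in T_S(x)$. Taking a cluster point of difference quotients, we find

$$u'\in T_{G(S)}(G(x))\quad\text{with}\quad\|u'-u\|\le\epsilon\|u\|. \tag{5}$$

**Lemma 2.1.** Let $S$ be a nearly convex body.

(a) The cones $T_S(x)$ are convex, and there is a $C^\infty$ vector field $v$ with compact support such that

$$v(x)+B\subset T_S(x),\qquad x\in S. \tag{6}$$

(b) For every deformation $H$, all contingent cones of $H(S)$ have interior points.

(c) $\mathcal H(S)$ is closed in the set of deformations, and hence is a Baire space.

**Proof.** (a) Let $u\in T_S(x)$ and $\epsilon>0$. Take an open neighborhood of $x$ on which the left side of (4) is at most $\epsilon$ times the distance between the two points. Choose $y\in S$ in this neighborhood and $t>0$ with $\|(y-x)/t-u\|\le\epsilon$. Applying (4) to $x'$ and $y$ gives

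$$\limsup_{S\ni x'\to x}\operatorname{dist}(u,T_S(x'))\le\epsilon+\epsilon(\|u\|+\epsilon).$$

Thus $T_S(x)=\liminf_{S\ni x'\to x}T_S(x')$. For a closed set, this lower limit is the Clarke tangent cone (Ref. 11, Theorem 6.26). In particular, $T_S(x)$ is convex, and $\operatorname{dist}(x+tu,S)=o(t)$ as $t\downarrow0$ for each of its elements $u$.

Choose a simplex in $T_S(x)$ that contains a ball $v_x+2B$. Approximating its vertices by elements of $T_S(x')$, we get $v_x+B\subset T_S(x')$ for all $x'\in S$ near $x$. A smooth partition of unity now gives (6).

(b) Fix $x\in S$. Along some sequence $t\downarrow0$, the uniformly bi-Lipschitz maps $u\mapsto[H(x+tu)-H(x)]/t$ converge locally uniformly to a continuous injective map. Since $\operatorname{dist}(x+tu,S)=o(t)$ for $u\in T_S(x)$, the limit sends $T_S(x)$ into $T_{H(S)}(H(x))$. The assertion follows from invariance of domain.

(c) Let a deformation $H$ be a limit of maps $H_j\in\mathcal H(S)$, and let $0<\epsilon\le1/2$. For some $j$, the map $G=H\circ H_j^{-1}$ has $\operatorname{Lip}(G-I)\le\epsilon$. If $x,y\in H_j(S)$ are close to a given point and $r=\|y-x\|$, some $u\in T_{H_j(S)}(x)$ lies within $\epsilon r$ of $y-x$. The vector $u'$ supplied by (5) satisfies

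$$\|G(y)-G(x)-u'\|\le4\epsilon r\le8\epsilon\|G(y)-G(x)\|.$$

Hence $H(S)$ is nearly convex at every point. By (b), $H\in\mathcal H(S)$. □

Put $\Omega(t)=\int_0^t\omega$, so that $\Omega(t)\ge t^2/2$ and $\Omega(t)=o(t)$ as $t\downarrow0$. For an integer $k\ge0$, let $\Gamma_k(S)$ consist of the pairs $(x,\nu)$ with $x\in S$, $\|\nu\|=1$, and

$$\langle\nu,y-x\rangle\le k\,\Omega(\|y-x\|),\qquad\text{for all } y\in S. \tag{7}$$

Such a vector $\nu$ belongs to $N_S(x)$. Let $Z_k(S)$ be the set of points $x$ that occur in these pairs. We call $S$ *$k$-sharp* if $\nu\in\operatorname{int}N_S(x)$ for every $(x,\nu)\in\Gamma_k(S)$.

**Lemma 2.2.** Let $S$ be compact and $k$-sharp. Then $Z_k(S)$ is finite. For every deformation $G$ close enough to $I$, the set $G(S)$ is $k$-sharp and $Z_k(G(S))\subset G(Z_k(S))$.

**Proof.** Suppose that $G_j\to I$, $(G_j(x_j),\nu_j)\in\Gamma_k(G_j(S))$, and $(x_j,\nu_j)\to(x,\nu)$. Passing to the limit in (7) gives $(x,\nu)\in\Gamma_k(S)$. So (3) holds on a neighborhood $U$ of $x$. For large $j$, it follows that

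$$\langle\nu_j,G_j(y)-G_j(x)\rangle\le-(\alpha/2)\|y-x\|,\qquad y\in S\cap U. \tag{8}$$

Taking $y=x_j$ and using (7) for $G_j(S)$, we obtain

$$(\alpha/2)\|x_j-x\|\le k\,\Omega(2\|x_j-x\|).$$

Therefore $x_j=x$ for large $j$, and (8) shows that $\nu_j\in\operatorname{int}N_{G_j(S)}(G_j(x_j))$. All the assertions follow by compactness; for the first, take $G_j=I$. □

We turn to perturbations. Let $(M,d)$ be a complete metric space. Call $f:M\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous, bounded below, and finite somewhere. For $\theta>0$, put

$$f^\theta(x)=\inf_y\,[f(y)+\theta d(x,y)],\qquad E_\theta(f)=\{x: f(x)=f^\theta(x)\}.$$

The function $f^\theta$ is finite, bounded below, and $\theta$-Lipschitz. Ekeland's principle (Ref. 8) states that, for every $x$, there is $z\in E_\theta(f)$ with $f(z)+\theta d(x,z)\le f(x)$.

**Definition 2.2.** Let $\mathcal F$ be a family of admissible functions, and let $\psi$ be Lipschitz and bounded below. We say that $\psi$ *pins* $\mathcal F$ to a set $Z$ if, for some $\alpha>0$,

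$$F(x)+\psi(x)\ge\inf(F+\psi)+\alpha\operatorname{dist}(x,Z),\qquad x\in M,\ F\in\mathcal F. \tag{9}$$

Admissible functions $f_1,\dots,f_N$ form a *$\theta$-net* for $\mathcal F$ if every $F\in\mathcal F$ can be written as $f_i+e$ with $\operatorname{Lip}e\le\theta/2$.

**Remark 2.2.** For such $F$ and $i$, we have $E_{\theta/2}(F+\psi)\subset E_\theta(f_i+\psi)$. By Ekeland's principle, $\psi$ therefore pins $\mathcal F$ to $\bigcup_iE_\theta(f_i+\psi)$, with $\alpha=\theta/2$.

The size of a net grows as $\theta\downarrow0$. It is therefore essential that the constant in the next lemma does not depend on $N$.

**Lemma 2.3.** Let $M$ be compact, let $f_1,\dots,f_N$ be admissible, and let $\theta>0$. There is a function $\psi$ with $\operatorname{Lip}\psi\le3\theta$ such that all the sets $E_\theta(f_i+\psi)$ are finite.

**Proof.** The functions $g_i=f_i-f_i^\theta$ are nonnegative and lower semicontinuous. For each $z\in M$, choose $\delta_z>0$ so that, for every $i$ with $g_i(z)>0$,

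$$g_i(x)>3\theta\delta_z\qquad\text{whenever } d(x,z)<\delta_z.$$

Finitely many of these open balls cover $M$. Let $Z$ be the set of their centers, and put

$$\psi(x)=3\theta\min_{z\in Z}\,[d(x,z)-\delta_z].$$

Then $\psi<0$ on $M$.

Let $x\in E_\theta(f_i+\psi)$, and let $z$ attain the minimum defining $\psi(x)$, so that $d(x,z)<\delta_z$. Since $\psi<0$, we have $f_i(x)+\psi(x)\le f_i^\theta(x)$. Hence $g_i(x)\le-\psi(x)\le3\theta\delta_z$. This forces $g_i(z)=0$, and so $f_i(z)\le f_i(x)+\theta d(x,z)$. Also,

$$\psi(z)\le-3\theta\delta_z=\psi(x)-3\theta d(x,z).$$

Consequently,

$$(f_i+\psi)(x)\le(f_i+\psi)(z)+\theta d(x,z)\le(f_i+\psi)(x)-\theta d(x,z).$$

Thus $x=z\in Z$. □

It remains to convert a perturbation of functions into a deformation that preserves near convexity. Let $S$ be a nearly convex body, and fix $v$ as in (6). Put $b_\nu(y)=-\langle\nu,v(y)\rangle$. Fix also a $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi(t)\ge\max\{t,1/4\}$ and with $\chi(t)=t$ for $t\ge1/2$. Let $\mathcal F(k,\epsilon)$ be the family of functions

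$$F(y)=\frac{h-\langle\nu,y\rangle+k\,\Omega(2\|y-a\|)}{\chi(b_\nu(y))},\qquad y\in S, \tag{10}$$

where $\|\nu\|=1$, $a\in S$, and $h\in\mathbb R$ is such that the minimum of the numerator over $S$ lies in $[-\epsilon,\epsilon]$.

**Lemma 2.4.** There is $\kappa>0$, depending only on $S$ and $v$, with the following property. Let $0<\epsilon\le\kappa$. Suppose that a function $\psi$ on $S$, with $\operatorname{Lip}\psi\le\kappa\epsilon$, pins $\mathcal F(k,\epsilon)$ to a finite set $Z\subset S$. Then there is a deformation $G$, with $\|G-I\|_L\le\epsilon$, such that $G(S)$ is a $k$-sharp nearly convex body and $Z_k(G(S))\subset G(Z)$.

**Proof.** *Step 1: Construction of $G$.* We may assume that $\min_S\psi=0$. Put $L=\kappa\epsilon$ and

$$c_z(x)=\psi(z)+2L\|x-z\|,\qquad z\in Z.$$

Choose $r>0$ so that $c_z<c_{z'}$ on $z+rB$ for all distinct $z,z'\in Z$. Let $\mu$ be the convolution of the minimum function on $\mathbb R^Z$ with an even smooth probability density supported in $[-\delta,\delta]^Z$. Then $\mu$ is smooth, is 1-Lipschitz for the maximum norm, and differs from the minimum by at most $\delta$. It equals the minimum wherever one coordinate is at least $2\delta$ below all the others.

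Put $\varphi=\mu((c_z)_{z\in Z})$. For small enough $\delta\le Lr$, this function is $2L$-Lipschitz on $\mathbb R^n$, is smooth off $Z$, and equals $c_z$ on $z+rB$. At points of $S$ outside these balls, $\min_zc_z\ge\psi+Lr$. Hence $\varphi\ge\psi\ge0$ on $S$, with $\varphi=\psi$ on $Z$. Since the infimum in (9) is attained on $Z$, the function $\varphi$ also pins $\mathcal F(k,\epsilon)$ to $Z$.

Define

$$G(x)=x+\varphi(x)v(x),\qquad A_x=I+\varphi(x)Dv(x),\qquad w_x=A_x^{-1}v(x).$$

On the support of $v$ we have $|\varphi|\le CL$, where $C$ depends only on $S$ and $v$. We can therefore fix $\kappa$ so small that $A_x$ is invertible and

$$\|G-I\|_L\le\epsilon,\quad \|w_x-v(x)\|\le1,\quad 2L\|w_x\|<1,\quad \epsilon(1+\sup\|v\|)<1/2. \tag{11}$$

In particular, $G$ is a deformation, and $w_x\in T_S(x)$ for $x\in S$ by (6).

*Step 2: Near convexity.* The directional derivative

$$G'(x;u)=A_xu+\varphi'(x;u)v(x)$$

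is 2-Lipschitz in $u$ and maps $T_S(x)$ into $T_{G(S)}(G(x))$. Near any $\bar x\in S$, the function $\varphi$ is either smooth or convex. Hence, as $x,y\to\bar x$ in $S$,

$$G(y)-G(x)=G'(x;y-x)+s\,v(x)+o(\|y-x\|),$$

for some $s=s(x,y)\ge0$. By (4), we may replace the direction $y-x$ here by a vector $u\in T_S(x)$. For $\sigma\ge0$,

$$G'(x;u+\sigma w_x)=G'(x;u)+[\sigma+\varphi'(x;u+\sigma w_x)-\varphi'(x;u)]\,v(x).$$

The bracket is continuous in $\sigma$, vanishes at $0$, and tends to $+\infty$ by (11). It therefore equals $s$ for some $\sigma\ge0$. Since $T_S(x)$ is a convex cone, it contains $u+\sigma w_x$. Thus $G'(x;u)+s\,v(x)$ is tangent to $G(S)$ at $G(x)$, which proves (4) for $G(S)$. By Lemma 2.1(b), $G(S)$ is a nearly convex body.

*Step 3: Sharpness.* Let $(G(x),\nu)\in\Gamma_k(G(S))$. Apply (5) to $u=v(x)+\nu\in T_S(x)$. This gives

$$0\ge\langle\nu,u'\rangle\ge1-b_\nu(x)-\epsilon\|u\|,$$

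so $b_\nu(x)>1/2$ by (11). Let $F$ be given by (10), with $a=x$ and $h=\langle\nu,G(x)\rangle$. By (7), the function

$$q(y)=k\,\Omega(2\|y-x\|)-\langle\nu,G(y)-G(x)\rangle$$

is nonnegative on $S$ and vanishes at $x$. It equals the numerator of $F$ plus $\varphi b_\nu$, and $|\varphi b_\nu|\le\epsilon$. Hence $F\in\mathcal F(k,\epsilon)$. Moreover, since $\varphi\ge0$ on $S$,

$$\chi(b_\nu)\,(F+\varphi)\ge q\quad\text{on } S,$$

with equality near $x$. So $x$ minimizes $F+\varphi$, with value $0$. By (9), $x\in Z$ and $q(y)\ge(\alpha/2)\|y-x\|$ for $y\in S$ near $x$. Since $\Omega(t)=o(t)$, this gives (3) for $G(S)$ at $G(x)$. □

**Proof of Theorem 2.1.** Let $\mathcal U_k$ be the set of $H\in\mathcal H(S_0)$ for which $H(S_0)$ is $k$-sharp. It is open by Lemma 2.2.

To prove density, take $H\in\mathcal H(S_0)$, put $S=H(S_0)$, and let $0<\epsilon\le\kappa$. The parameters $(\nu,a,h)$ in (10) range over a compact set, and the gradient of $F$ is jointly continuous in these parameters and in $y\in\mathbb R^n$. So $\mathcal F(k,\epsilon)$ has a finite $\theta$-net with $\theta=\kappa\epsilon/3$. Lemma 2.3 and Remark 2.2 provide the function $\psi$ required in Lemma 2.4. The resulting map $G\circ H$ belongs to $\mathcal U_k$ and lies within $\epsilon\max\{1,\operatorname{Lip}H\}$ of $H$.

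By Lemma 2.1(c), $\mathcal G=\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set. Let $H\in\mathcal G$ and $S=H(S_0)$. By Lemma 2.2, every $Z_k(S)$ is finite.

(a) Let $x_0$ be a local solution, and put $\nu=-\nabla f(x_0)/\|\nabla f(x_0)\|$. For some $C$ and all $y\in S$ near $x_0$,

$$0\le f(y)-f(x_0)\le\langle\nabla f(x_0),y-x_0\rangle+C\,\Omega(\|y-x_0\|).$$

Since $S$ is bounded, $(x_0,\nu)\in\Gamma_k(S)$ for large $k$. Hence (2) holds, and $x_0$ lies in the countable set $\bigcup_kZ_k(S)$. Conversely, (2) implies that $x_0$ is a local solution and an isolated stationary point, by Theorem 2.1 and Remark 2.2 of Ref. 1.

(b) Every nonzero linear function attains its maximum over $S$ in $Z_0(S)$. Therefore $S$ and $Z_0(S)$ have the same convex hull.

(c) Let $x$ be a nearest point of $S$ to $p$, with $\|p-x\|\ge\delta$. For $y\in S$, we have

$$\langle p-x,y-x\rangle\le\|y-x\|^2/2\le\Omega(\|y-x\|).$$

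Thus $x\in Z_k(S)$ for any $k\ge1/\delta$. □

**Remark 2.3.** The class $C^{1,\omega}$ cannot be replaced by all of $C^1$. Indeed, every nearly convex body has a point $x$ at which $N_S(x)$ is nonzero and pointed. Since $n\ge2$, this cone has a nonzero boundary vector $\nu$. By Theorem 6.11 of Ref. 11, there is a $C^1$ function $f$, minimized over $S$ at $x$, with $\nabla f(x)=-\nu$. Then (2) fails.

If $S$ is convex, this $f$ can be taken linear. If $S$ is defined by finitely many $C^2$ inequalities satisfying the Mangasarian–Fromovitz condition, then $\nu$ is a nonnegative combination of active gradients, and $f$ can be taken quadratic. So property (a) holds for no body in either of these two classes.

Theorem 2.1 gives finite termination without any assumption on the starting point or on the limit.

**Corollary 2.1.** Let $S$ be as in Theorem 2.1. Suppose that $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^n$ and does not vanish on $S$, and let $0<t<1/\ell$. Starting from any $x_1\in S$, let $x_{j+1}$ be any nearest point of $S$ to $x_j-t\nabla f(x_j)$. Then the sequence is eventually equal to a point $x_0$ satisfying (2).

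**Proof.** Put $d_j=x_{j+1}-x_j$. Comparison of $x_{j+1}$ with $x_j$ gives $\langle\nabla f(x_j),d_j\rangle\le-\|d_j\|^2/(2t)$. Hence

$$f(x_{j+1})\le f(x_j)-\tfrac12(t^{-1}-\ell)\|d_j\|^2,$$

and so $d_j\to0$. The distance from $x_j-t\nabla f(x_j)$ to $S$ is $\|d_j+t\nabla f(x_j)\|$, which is eventually bounded away from zero. By Theorem 2.1(c), the iterates take only finitely many values. Since $d_j\to0$, they are eventually equal to a point $x_0$. This point minimizes $\|x-x_0+t\nabla f(x_0)\|^2$ over $S$, and Theorem 2.1(a), applied to this quadratic, gives (2). □

## 3. Number of Sharp Minima

Lemma 2.3 uses compactness and gives no bound on the number of points. Both limitations can be removed at the cost of a logarithmic factor. In particular, the next theorem applies to closed subsets of Banach spaces.

**Theorem 3.1.** There is an absolute constant $C_0$ with the following property. Let $f_1,\dots,f_N$ be admissible functions on a complete metric space $M$, and let $\theta>0$. Then there is a function $\psi\ge0$ on $M$ such that

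$$\operatorname{Lip}\psi\le C_0\,\theta\log^5(2N),\qquad \sum_{i=1}^N\#E_\theta(f_i+\psi)\le2N.$$

The proof divides the family into smaller, overlapping groups by means of a geometric median. The overlap is controlled by exponentially distributed shifts, a device borrowed from the graph decompositions of Miller, Peng, and Xu (Ref. 12).

**Proof.** Dividing by $\theta$, we may assume that $\theta=1$. Let $K$ be the least integer with $(4/3)^K>N$, and put

$$\beta=\frac1{11K},\qquad \Delta=10+\beta^{-1}\log(N/\beta),\qquad \eta=2\Delta,\qquad \lambda=3\eta\Delta.$$

A *center* of a finite family $(f_i)_{i\in J}$ of admissible functions is a point of $E_1(\bar f)$, where $\bar f$ is the average of the functions $f_i^\eta$. Centers exist by Ekeland's principle. Every point counts as a center of the empty family.

We prove the following assertion by induction on $j$. If $\#J\le N$, $\#J<(4/3)^j$, and $c$ is a center, then there is a function $\psi$ with

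$$0\le\psi\le\eta\,d(\cdot,c),\qquad \operatorname{Lip}\psi\le j(\eta+\lambda),\qquad \sum_{i\in J}\#E_1(f_i+\psi)\le e^{7\beta j}\,\#J. \tag{12}$$

The case $j=K$ gives the theorem, since $e^{7/11}<2$ and $K(\eta+\lambda)=O(\log^5(2N))$. For the empty family, take $\psi=0$; this covers $j=0$. Now let $j\ge1$ and $J\neq\emptyset$.

*Step 1: The groups.* Write $|x|=d(x,c)$, and put

$$g_i(x)=f_i(x)+\eta|x|-f_i^\eta(c),\qquad A_i=\{x\ne c: g_i(x)\le|x|\}.$$

Then $\inf g_i=0$, and $A_i$ is bounded because $\eta>1$. If $A_i$ is empty, minimizing sequences of $g_i$ converge to $c$, so $g_i(c)=0$. Otherwise, choose $x_i\in A_i$ such that $|x|\le2|x_i|$ for all $x\in A_i$. Let $W$ be the set of the chosen points.

For $w\in W$, and for numbers $\xi_w\ge0$ to be selected below, put

$$h_{iw}=g_i+\lambda d(\cdot,w),\qquad m_{iw}=\inf h_{iw},\qquad t_w=(7+\xi_w)|w|,$$

$$\tau_i=\min\Big\{0,\ \min_{w\in W}\,(m_{iw}-t_w+3|w|)\Big\}. \tag{13}$$

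The groups are

$$J_0=\{i\in J:\tau_i=0\},\qquad J_w=\{i\in J: m_{iw}-t_w-2|w|\le\tau_i\}.$$

Taking $w=x_i$ in (13), we see that

$$\tau_i\le-3|x_i|<0\qquad\text{if } A_i\ne\emptyset. \tag{14}$$

*Step 2: The groups overlap little.* Let the $\xi_w$ be independent exponential variables with mean $1/\beta$. For every real $s$,

$$P(\xi_w\ge s)\le e^{5\beta}P(\xi_w>s+5).$$

Fix $i$. Let $B_w$ be the event that the term indexed by $w$ is strictly smaller than all other terms in (13), including $0$. Conditionally on the other variables, the events $i\in J_w$ and $B_w$ have the forms $\xi_w\ge s$ and $\xi_w>s+5$, with the same $s$. The events $B_w$, $w\in W$, and $i\in J_0$ are pairwise disjoint. Hence the expected number of groups containing $i$ is at most $e^{5\beta}$.

With probability at least $1-Ne^{-\beta(\Delta-10)}=1-\beta$, all $\xi_w$ are at most $\Delta-10$. Since $(1-\beta)^{-1}\le e^{2\beta}$, we can fix an outcome for which

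$$t_w\le(\Delta-3)|w|\quad(w\in W),\qquad \#J_0+\sum_{w\in W}\#J_w\le e^{7\beta}\,\#J. \tag{15}$$

*Step 3: The groups $J_w$ are smaller than $J$.* If $i\in J_w$, then $m_{iw}\le t_w+2|w|<\Delta|w|$. Choose $y$ with $h_{iw}(y)\le\Delta|w|$. Since $|y|\ge|w|-d(y,w)$ and $\lambda\ge2\eta$,

$$f_i^\eta(w)-f_i^\eta(c)\le g_i(y)-\eta|y|+\eta d(y,w)\le h_{iw}(y)-\eta|w|\le-\Delta|w|.$$

For the other indices, this difference is at most $2\Delta|w|$. Its average over $J$ is at least $-|w|$, because $c$ is a center. It follows that

$$\frac{\#J_w}{\#J}\le\frac23+\frac1{3\Delta}\le\frac34.$$

*Step 4: Use of the induction hypothesis.* Put $\rho_w=\Delta|w|/\lambda=|w|/(3\eta)$, and let $i\in J_w$. Since $h_{iw}\ge\lambda d(\cdot,w)$ and $m_{iw}<\lambda\rho_w$, the infimum of $h_{iw}$ is approached within distance $\rho_w$ of $w$. Hence

$$h_{iw}^\eta(w)\le m_{iw}+\eta\rho_w.$$

On the other hand, for all $x$ and $y$,

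$$h_{iw}(x)+\eta d(x,y)\ge(1-\eta/\lambda)h_{iw}(x)+\eta d(y,w)\ge m_{iw}-\eta\rho_w+\eta d(y,w).$$

So $h_{iw}^\eta(y)>h_{iw}^\eta(w)$ whenever $d(y,w)>2\rho_w$. Ekeland's principle, started at $w$, therefore yields a center of $(h_{iw})_{i\in J_w}$ within distance $2\rho_w$ of $w$. If $J_w$ is empty, use $w$ itself.

By Step 3, the induction hypothesis applies to this family and center. It gives a function $\psi_w\ge0$ such that

$$\psi_w(y)\le3\eta\rho_w=|w|\qquad\text{whenever } d(y,w)\le\rho_w. \tag{16}$$

Define

$$s_w(x)=\lambda d(x,w)+\psi_w(x)-t_w,\qquad \psi(x)=\eta|x|+\min\Big\{0,\ \min_{w\in W}s_w(x)\Big\}.$$

Since $\eta|x|+s_w(x)\ge\eta|w|-t_w\ge0$, the first requirement in (12) holds. The second follows from $\operatorname{Lip}\psi_w\le(j-1)(\eta+\lambda)$.

*Step 5: The count.* Up to a constant, $f_i+\psi$ equals

$$p_i=g_i+\min\{0,\ \min_ws_w\}.$$

We claim that $\inf_y[p_i(y)+|y|]\le\tau_i$. If $\tau_i=0$, then $A_i$ is empty by (14), and we can take $y=c$. Otherwise, let $w$ attain the minimum in (13). Then $m_{iw}<t_w<\lambda\rho_w$, so $m_{iw}$ is approached at points $y$ with $d(y,w)\le\rho_w$. At these points, (16) gives

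$$p_i(y)+|y|\le h_{iw}(y)-t_w+3|w|,$$

and the claim follows.

Now let $x\in E_1(p_i)$. The claim and the inequality $d(x,y)\le|x|+|y|$ give

$$p_i(x)\le|x|+\tau_i. \tag{17}$$

Suppose first that $p_i(x)=g_i(x)$. If $x\ne c$, then $x\in A_i$ by (17). By (14), we would have $0\le g_i(x)\le2|x_i|-3|x_i|<0$. Hence $x=c$, and (17) shows that $i\in J_0$.

In the remaining case, $p_i(x)=g_i(x)+s_w(x)$ for some $w$ with $s_w(x)<0$. Then $d(x,w)<\rho_w$, so $|x|\le2|w|$. By (17),

$$m_{iw}-t_w\le p_i(x)\le2|w|+\tau_i,$$

which means that $i\in J_w$. Moreover, $p_i\le h_{iw}+\psi_w-t_w$ on $M$, with equality at $x$. Hence $x\in E_1(h_{iw}+\psi_w)$.

Combining the two cases with the induction hypothesis and (15), we obtain

$$\sum_{i\in J}\#E_1(f_i+\psi)\le\#J_0+e^{7\beta(j-1)}\sum_{w\in W}\#J_w\le e^{7\beta j}\,\#J.$$

This completes the proof of (12). □

We can now estimate the size of the polytope in Theorem 2.1(b).

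**Theorem 3.2.** Let $S_0\subset\mathbb R^n$ be a nearly convex body, and let $\mathcal G$ be as in Theorem 2.1. There is a constant $C$, depending only on $S_0$, with the following property. For all small $\epsilon>0$, there is $H\in\mathcal G$ with $\|H-I\|_L\le\epsilon$ such that the convex hull of $H(S_0)$ has at most

$$C\,\epsilon^{1-n}\log^{5n}(1/\epsilon)$$

vertices. Conversely, for every deformation $H$ with $\|H-I\|_L\le\epsilon\le1/2$, the convex hull of $H(B)$ has at least $c_n\epsilon^{1-n}$ extreme points, where $c_n>0$ depends only on $n$.

**Proof.** Let $\sigma$ be the support function of $S=S_0$. The members of $\mathcal F(0,\epsilon)$ do not depend on $a$, and they have $h=\sigma(\nu)+\tau$ with $|\tau|\le\epsilon$. On a ball containing $S$, their gradients depend on $(\nu,\tau)$ in a Lipschitz way. Hence, for $\theta\le\epsilon\le1$, the family has a $\theta$-net of size

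$$N\le C_1\,\theta^{1-n}(\epsilon/\theta),$$

with $C_1$ independent of $\epsilon$ and $\theta$. Take

$$\theta=\frac{\kappa\,\epsilon}{C_0\,n^5\log^5(1/\epsilon)}.$$

For small $\epsilon$, we have $2N\le\epsilon^{-n}$. Theorem 3.1 and Remark 2.2 then give a function $\psi$, with $\operatorname{Lip}\psi\le\kappa\epsilon$, that pins $\mathcal F(0,\epsilon)$ to at most $2N$ points. Lemma 2.4 gives $G\in\mathcal H(S_0)$ such that $\|G-I\|_L\le\epsilon$, $G(S_0)$ is $0$-sharp, and $\#Z_0(G(S_0))\le2N$.

By Lemma 2.2 and the density of $\mathcal G$, the same count holds for some $H\in\mathcal G$ with $\|H-I\|_L\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves the upper bound.

For the lower bound, let $\|\nu\|=1$. The function $\langle\nu,\cdot\rangle$ attains its maximum over the convex hull of $H(B)$ at an extreme point $H(x)$, with $x\in B$. Comparing this point with $H(\nu)$, we get

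$$\tfrac12\|\nu-x\|^2\le\langle\nu,\nu-x\rangle\le\epsilon\|\nu-x\|.$$

Thus the balls of radius $2\epsilon$ about the preimages of the extreme points cover the unit sphere. There are therefore at least $c_n\epsilon^{1-n}$ of them. □

For comparison, a convex body can be approximated within Hausdorff distance $\epsilon^2$ by a polytope with $O(\epsilon^{1-n})$ vertices (Ref. 13). Theorem 3.2 attains the same exponent while controlling the Lipschitz norm of the displacement and making every local solution for every nonzero linear objective sharp. We do not know whether the logarithmic factors in Theorems 3.1 and 3.2 can be removed.

## References

1. SHAPIRO, A., and AL-KHAYYAL, F., *First-Order Conditions for Isolated Locally Optimal Solutions*, Journal of Optimization Theory and Applications, Vol. 77, pp. 189–196, 1993.
2. AL-KHAYYAL, F., and KYPARISIS, J., *Finite Convergence of Algorithms for Nonlinear Programs and Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 70, 1991.
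3. BENOIST, J., *Intégration du Sous-Différentiel Proximal: Un Contre Exemple*, Canadian Journal of Mathematics, Vol. 50, pp. 242–265, 1998.
4. BORWEIN, J. M., GIRGENSOHN, R., and WANG, X., *On the Construction of Hölder and Proximal Subderivatives*, Canadian Mathematical Bulletin, Vol. 41, pp. 497–507, 1998.
5. GOBERNA, M. A., LÓPEZ, M. A., and TODOROV, M. I., *A Generic Result in Linear Semi-Infinite Optimization*, Applied Mathematics and Optimization, Vol. 48, pp. 181–193, 2003.
6. DRUSVYATSKIY, D., and LEWIS, A. S., *Generic Nondegeneracy in Convex Optimization*, Proceedings of the American Mathematical Society, Vol. 139, pp. 2519–2527, 2011.
7. KLEE, V., *Some New Results on Smoothness and Rotundity in Normed Linear Spaces*, Mathematische Annalen, Vol. 139, pp. 51–63, 1959.
8. EKELAND, I., *On the Variational Principle*, Journal of Mathematical Analysis and Applications, Vol. 47, pp. 324–353, 1974.
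9. GEORGIEV, P. G., *Parametric Borwein–Preiss Variational Principle and Applications*, Proceedings of the American Mathematical Society, Vol. 133, pp. 3211–3225, 2005.
10. AUSSEL, D., DANIILIDIS, A., and THIBAULT, L., *Subsmooth Sets: Functional Characterizations and Related Concepts*, Transactions of the American Mathematical Society, Vol. 357, pp. 1275–1301, 2005.
11. ROCKAFELLAR, R. T., and WETS, R. J.-B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
12. MILLER, G. L., PENG, R., and XU, S. C., *Parallel Graph Decompositions Using Random Shifts*, Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures, pp. 196–203, 2013.
13. BRONSHTEIN, E. M., and IVANOV, L. D., *The Approximation of Convex Sets by Polyhedra*, Siberian Mathematical Journal, Vol. 16, pp. 852–853, 1975.
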